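# MEDIANS OF DIRICHLET MEANS: A SHARP MÜNTZ-TYPE CONDITION FOR SYMMETRY

Claude

*Autonomous unpublished manuscript*

Let $M_\theta$ be the mean of a Dirichlet process with total mass $\theta$ and base distribution $H$. We determine, within classes defined by tail conditions, the sequences $\theta_n\uparrow\infty$ for which the equalities $\Pr\{M_{\theta_n}\le0\}=\frac12$ force $H$ to be symmetric about 0. Among distributions with finite variance, they do so if and only if $\sum\theta_n^{-1/3}=\infty$. Among distributions with tails $O(x^{-\beta})$, $0<\beta<2$, they do so if and only if $\sum\theta_n^{-1/(1+\beta)}=\infty$. When the series converges, we construct an asymmetric $H$ in the class for which the equality holds at the prescribed masses and at no others. In the finite variance case this $H$ has moments of all orders.

*AMS subject classifications.* Primary 60G57; secondary 60E10, 30D60.

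*Key words and phrases.* Dirichlet process, random mean, median, symmetry, quasianalyticity.

## 1. Introduction and summary.

Fix a probability measure $Q$ and a real measurable function $Z$, and write $H$ for the distribution of $Z$ under $Q$. For $\theta>0$ let $P_\theta$ be a Dirichlet process (Ferguson, 1973) with parameter $\theta Q$. The random variable (rv) $M_\theta=\int Z\,dP_\theta$ exists when $\int\ln(1+|\xi|)\,dH(\xi)<\infty$ (Feigin and Tweedie, 1989). Hannum, Hollander and Langberg (1981) expressed its distribution function (df) through the signs of auxiliary rv's. At the origin their identity reads

$$\Pr\{M_\theta\le0\}=\Pr\{T_\theta\le0\},\qquad Ee^{itT_\theta}=e^{-\theta L(t)},\qquad L(t)=\int\ln(1-it\xi)\,dH(\xi).\tag{1.1}$$

They assumed $Z$ integrable, but the logarithmic moment suffices (see Lijoi and Regazzini, 2004, Section 4). They deduced that $M_\theta$ is symmetric when $H$ is. James, Lijoi and Prünster (2010) observed that this extends to species sampling models. Lijoi and Regazzini (2004) proved the converse for the Dirichlet process.

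That converse uses the whole distribution of $M_\theta$. Here we retain only the number (1.1), and ask how sparse a sequence $0<\theta_1<\theta_2<\cdots\to\infty$ can be if

$$\Pr\{M_{\theta_n}\le0\}=\tfrac12,\qquad n=1,2,\dots,\tag{1.2}$$

is to imply that $H$ is symmetric about 0. For $0<\beta\le2$ let $\mathcal C_\beta$ be the class of all $H$ such that

$$G(r)=\tfrac12\int\ln(1+r^2\xi^2)\,dH(\xi)=O(r^\beta),\qquad r\downarrow0.$$

For $\beta<2$ this means $H\{|\xi|>x\}=O(x^{-\beta})$, and for $\beta=2$ it means finite variance. Put $p=1/(1+\beta)$. We prove the following.

(i) If $H\in\mathcal C_\beta$ and $\sum\theta_n^{-p}=\infty$, then (1.2) implies symmetry (Theorem 2.6). No regularity of the sequence or of the tails is needed.

(ii) If $\sum\theta_n^{-p}<\infty$, there is an asymmetric $H\in\mathcal C_\beta$ for which $\Pr\{M_\theta\le0\}=\frac12$ exactly at the $\theta_n$ (Theorem 3.3). For $\beta=2$ its density can be $O(\exp(-|\xi|^\gamma))$, for any given $\gamma\in(0,1)$.

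(iii) In particular, the masses $n^\kappa$ suffice for all integrable $Z$ exactly when $\kappa\le2$. They suffice for all square integrable $Z$ exactly when $\kappa\le3$, and assuming all moments finite does not improve this (Corollary 3.4). If $H$ is determined by its moments, every unbounded sequence suffices (Proposition 3.5).

The family $(M_\theta)_{\theta>0}$ is the Dirichlet curve of Letac and Piccioni (2014). We study it through the curve on which $L$ is real. This is the *spine* of Kwaśnicki (2019), who moved Wiener–Hopf integrals onto it. The same device writes (1.1) as a Laplace transform in $\theta$, and Müntz's theorem then shows that $\sum1/\theta_n=\infty$ suffices. We know of no earlier result for sparser sequences.

The exponent $p$ is that of the quasianalyticity criterion of Rodríguez-Salinas and Korenblum for an angle of opening $\beta\pi$ (see Lastra and Sanz, 2010). That criterion does not apply here. Our domain of analyticity need not be an angle, and its size depends on the asymmetry that is to be ruled out. We therefore work one range of scales at a time, using smoothing by exponential rv's (Hirschman and Widder, 1955) and the method of Bang (1953).

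## 2. Medians that force symmetry.

In this section $H\in\mathcal C_\beta$ is not concentrated at 0. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $\theta,m,n,R,R_0,R_1$. Note that $G(r)$ and $rG'(r)$ increase, while $G(r)/r^2$ decreases. In particular $G(r)\ge cr^2$ for $r\le1$.

The function $L$ is analytic in $\Pi=\{\operatorname{Re}t>0\}$, and

$$L'(t)=\int_{\xi\ne0}\frac{dH(\xi)}{t+i/\xi}.\tag{2.1}$$

Put $\Omega=L(\Pi)$. We often use Koebe's theorem: a function $f$ univalent on a disc of radius $\rho$ about $t$ covers the disc of radius $\rho|f'(t)|/4$ about $f(t)$.

**LEMMA 2.1.** (a) *$L$ is univalent, $0\notin\Omega$, and $\Omega+s\subset\Omega$ for $s\ge0$.*

(b) *$|L'(t)|\le1/\operatorname{Re}t$. If $|t|\le1$, then $\operatorname{Re}L'(t)\ge c\operatorname{Re}t$.*

(c) *$\operatorname{Re}L(t)\ge c\ln|t|-C_\varepsilon$ when $\operatorname{Re}t\ge\varepsilon>0$.*

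(d) *If $|\arg t|\le\pi/4$ and $r=|t|\le1$, then*

$$|L(t)|+r|L'(t)|\le C\{G(r)+|\operatorname{Im}L(t)|\},\qquad r|L'(t)|\ge\frac{cG(r)}{\ln(2+1/G(r))}.$$

PROOF. Formula (2.1) gives (b) and $\operatorname{Re}L'>0$. Integrating along segments shows that $L$ is univalent and that $\operatorname{Re}(L(t)/t)>0$. An analytic vector field on $\Pi$ with nonnegative real part has trajectories in $\Pi$ for all positive times (Berkson and Porta, 1978). Applied to $1/L'$, this completes (a).

For (c), note that $|1-it\xi|\ge\frac12\max(1,|t\xi|)$ unless $\frac12<|t\xi|<2$. On the excluded set $|1-it\xi|\ge\varepsilon/(2|t|)$, and the $H$-measure of that set tends to 0 as $t\to\infty$.

For (d), use $|1-it\xi|\ge c(1+r|\xi|)$ and split the integrals at $|\xi|=1/r$. Both $L(t)$ and $tL'(t)$ equal $-it\int_{|\xi|\le1/r}\xi\,dH+O(G(r))$. Taking imaginary parts gives the upper bound. Next, (2.1) gives $r|L'(t)|\ge crG'(r)$. For small $c$, the number $r'=cG(r)^{1/\beta}$ satisfies $G(r')\le G(r)/2$. Hence $G(r)/2\le rG'(r)\ln(1/r')$, which gives the lower bound. □

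**LEMMA 2.2.** *If* (1.2) *holds, then $(0,\infty)\subset\Omega$. Whenever $(0,\infty)\subset\Omega$,*

$$\Pr\{M_\theta\le0\}=\frac12-\frac\theta\pi\int_0^\infty e^{-\theta\lambda}\psi(\lambda)\,d\lambda,\qquad\psi(\lambda)=\arg L^{-1}(\lambda).\tag{2.2}$$

PROOF. The df of $T_\theta$ is continuous (Lijoi and Regazzini, 2004, Proposition 1), so Fourier inversion gives

$$\Pr\{T_\theta\le0\}=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}e^{-\theta L(t)}\,\frac{dt}t.$$

Let $t_\varepsilon(s)=L^{-1}(L(\varepsilon)+s)$. Its real part increases with $s$. It tends to $\infty$ with $s$, because $\operatorname{Re}L(t)\le\int\ln(1+|t\xi|)\,dH$. By Lemma 2.1(c) we may move the contour $[\varepsilon,\infty)$ to this path and integrate by parts. This yields

$$\operatorname{Im}\Big\{e^{\theta L(\varepsilon)}\int_\varepsilon^\infty e^{-\theta L(t)}\frac{dt}t\Big\}=\theta\int_0^\infty e^{-\theta s}\arg t_\varepsilon(s)\,ds.$$

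The integral on the left is $O(\ln(1/\varepsilon))$, and $L(\varepsilon)=O(\varepsilon^{\beta/4})$. So the left side tends to $\pi(\frac12-\Pr\{M_\theta\le0\})$ as $\varepsilon\to0$. If $(0,\infty)\subset\Omega$, bounded convergence gives (2.2).

Otherwise some interval $(0,\lambda_*)$ misses $\Omega$. On its compact subintervals $|t_\varepsilon|$ stays away from 0 as $\varepsilon\to0$. Also $\operatorname{Re}t_\varepsilon(s)\to0$ there, since otherwise Lemma 2.1(c) would give a limit point $t\in\Pi$ with $L(t)=s$. This convergence is uniform by monotonicity. Along a subsequence, therefore, $\arg t_\varepsilon$ tends to $\pi/2$ throughout $(0,\lambda_*)$, or to $-\pi/2$ throughout. Then $\Pr\{M_\theta\le0\}$ tends to 0 or 1 as $\theta\to\infty$, contrary to (1.2). □

As an illustration, let $H$ be Cauchy with center $x$ and scale 1. Then $L(t)=\ln(1+(1-ix)t)$ and $\psi\equiv\tan^{-1}x$. Thus (2.2) is free of $\theta$, in agreement with Yamato's (1984) result that $M_\theta$ has distribution $H$.

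*In the next three lemmas we assume that* (1.2) *holds and that $H$ is not symmetric.* Let $L^*(t)=\overline{L(\bar t)}$, which corresponds to the reflection of $H$, and let $W=\Omega\cap L^*(\Pi)$. Then $W+s\subset W$ for $s\ge0$. The function $\psi$ extends analytically to $W$ by

$$\psi=\frac1{2i}\{\ln L^{-1}-\ln(L^*)^{-1}\},\qquad|\operatorname{Re}\psi|\le\frac\pi2.$$

Since $|\operatorname{Im}(L-L^*)|<\pi$, the function

$$F(z)=\tanh\tfrac14\{L(1/z)-L^*(1/z)\}$$

is analytic and bounded by 1 in $\Pi$. By (2.1) and uniqueness of Cauchy transforms, $F\not\equiv0$. Define

$$h(R)=-\ln\max_{R\le z\le2R}|F(z)|.$$

**LEMMA 2.3.** *If $0<\eta\le1$ and $|F|\le e^{-m}$ on $[R,(1+\eta)R]$, then*

$$-\ln|F(z)|\ge c_\eta\,mR\operatorname{Re}z/(R+|z|)^2,\qquad z\in\Pi.$$

*In particular, $h(R)/R\le Ch(R')/R'$ for $R'\le R$.*

PROOF. The potential $R^{-1}\int_R^{(1+\eta)R}\ln|(z+s)/(z-s)|\,ds$ is bounded by an absolute constant and is harmonic off the segment. It vanishes on $\partial\Pi$ and at infinity, and it is at least $c_\eta R\operatorname{Re}z/(R+|z|)^2$. Compare a multiple of it with $-\ln|F|$ by the minimum principle. □

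We first count the masses in a single dyadic block.

**LEMMA 2.4.** *Let $R$ and $\theta$ be sufficiently large. If $[\theta,2\theta]$ contains at least $m$ of the $\theta_n$, where $0\le m\le\theta G(1/R)$, then*

$$m\theta^{-p}\le\theta^{-p/2}+C(\ln\theta)^2\{h(R)/R\}^{1-p}.$$

PROOF. We may assume $m\ge\theta^{p/2}$. The Laplace transform of $\psi$ is bounded by $2\pi/\theta$ on $\operatorname{Re}s>\theta/4$ and vanishes at the $\theta_n$. Dividing out Blaschke factors bounds it by $2\pi e^{-cm}/\theta$ on $|s-\theta|\le\theta/2$. Let $\gamma_k(\lambda)=\theta^{k+1}\lambda^ke^{-\theta\lambda}/k!$. For a small constant $c_0\le\frac12$, Cauchy's estimates give

$$\Big|\int_0^\infty e^{-iu\lambda}\psi(\lambda)\gamma_k(\lambda)\,d\lambda\Big|\le e^{-cm},\qquad k\le c_0m,\quad-\theta/4\le u\le\theta/4.\tag{2.3}$$

Take $u=0$ and $k=\lfloor c_0m/2\rfloor$. Almost all the mass of $\gamma_k$ lies in $[c_0m/(4\theta),c_0m/\theta]$. By continuity of $\psi$, this interval contains a point $\lambda_0$ with $|\psi(\lambda_0)|\le\pi/8$.

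Put $t_0=L^{-1}(\lambda_0)$ and $r=|t_0|$. Since $\lambda_0\le G(1/R)/2$ is small, Lemma 2.1(a) and (c) give $r\le1$. Part (d) then gives

$$\lambda_0\le CG(r)\le Cr^\beta,\qquad d:=r|L'(t_0)|/80\ge c\lambda_0/\ln\theta.$$

By Koebe's theorem the disc $|\lambda-\lambda_0|<2d$ lies in the image of $|t-t_0|<r/10$. So it lies in $W$, and $|\psi|\le C$ on it. Also $2d\le\lambda_0$, since $0\notin\Omega$. Set $\mu=m(d/\lambda_0)^2\ge cm/(\ln\theta)^2$. Powers of $\theta$ can then be absorbed into $e^{-c\mu}$.

Now take $k=\lfloor\theta\lambda_0\rfloor$ and write $\lambda=(k/\theta)(1+s)$. Then

$$\gamma_k(\lambda)=\gamma_k(k/\theta)\{(1+s)e^{-s}\}^k,\qquad1\le\gamma_k(k/\theta)\le\theta.$$

We claim that the integral in (2.3) has modulus at most $e^{-c\mu}$ for every real $u$. Let $|u|>\theta/4$ and $\ell=d/(6\lambda_0)\le1/12$. The range $|s|>\ell$ contributes at most $Ce^{-ck\ell^2}$, by Chernoff's bound. Replace $[-\ell,\ell]$ by the semicircle $s=x+iy$, $|s|=\ell$, $uy\le0$. On it the integrand has modulus at most

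$$C\theta\exp\{k(-x^2/3+2y^2-|y|/4)\}\le C\theta e^{-k\ell^2/3}.$$

This proves the claim.

On $[\lambda_0-d,\lambda_0+d]$ the function $\psi\gamma_k$ has Lipschitz constant $C\theta^2$. Convolve it with a triangular density of half-width $\eta\le d/2$ and invert the Fourier transform. We obtain

$$|\psi\gamma_k|\le C\theta^2\eta+e^{-c\mu}/\eta\qquad\text{on }[\lambda_0-d/2,\lambda_0+d/2].$$

Choose $\eta=e^{-c\mu/2}$. On $I=[\lambda_0-c'd,\lambda_0+c'd]$ we have $\gamma_k\ge\exp(-Cc'^2\mu)$. Hence $|\psi|\le e^{-c\mu}$ on $I$ if $c'$ is a small constant.

By Koebe's distortion theorem the arc $L^{-1}(I)$ has diameter at least $cr$. Its argument is $\psi$, so its moduli fill an interval of length at least $cr$ inside $[0.9r,1.1r]$. If $\lambda\in I$ and $\rho=|L^{-1}(\lambda)|$, Lemma 2.1(b) gives $|L(\rho)-\lambda|\le C|\psi(\lambda)|$. It follows that $|F(1/\rho)|\le e^{-c\mu}$. It also follows that $G(r)\le2\lambda_0\le G(1/R)$, so $R\le1/r$. Lemma 2.3 now gives

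$$\frac{h(R)}R\ge c\mu r\ge\frac{cm(m/\theta)^{1/\beta}}{(\ln\theta)^2}=\frac{c(m\theta^{-p})^{1/(1-p)}}{(\ln\theta)^2}.\qquad\square$$

With $R$ fixed, Lemma 2.4 shows that $[\theta,2\theta]$ contains $O(\theta^p(\ln\theta)^2)$ of the masses. We can therefore fix an integer $K\ge4$ such that

$$\sum_{\theta_n\ge R^K}1/\theta_n\le R^{-4}\qquad\text{for all large }R.\tag{2.4}$$

The next lemma sums over many blocks at once, without logarithmic loss in the blocks.

**LEMMA 2.5.** *There is a constant $c_1\in(0,1]$ with the following property. Let $R_0<R_1$ be powers of 2, with $R_0$ sufficiently large, and suppose $h(R)>R^{1/2}$ for every power of 2 strictly between them. Let $\vartheta_1<\vartheta_2<\cdots$ be those $\theta_n$ that are at least $R_0^K$. If $n_1\ge1$ and*

$$\vartheta_{n_1}G(1/R_1)\le c_1n_1,\tag{2.5}$$

*then*

$$\sum_{n\le n_1}\vartheta_n^{-p}\le C\Big\{\frac{h(R_0)+\ln R_0}{R_0}\Big\}^{1-p}.$$

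PROOF. By (2.4), $n_1/\vartheta_{n_1}\le R_0^{-4}$. So (2.5) implies $R_1\ge cR_0^2$.

*Step 1. Smoothing.* Let $S_n=\sum_{j>n}Y_j/\vartheta_j$, where the $Y_j$ are independent standard exponential rv's. Put $g_n(\lambda)=E\psi(\lambda+S_n)$ for $n\ge0$.

Suppose $W$ contains the disc of radius $d$ about $\lambda$. It then contains all right translates of that disc, so the bound on $\operatorname{Re}\psi$ gives $|\psi'(\lambda+s)|\le C/d$ for $s\ge0$. Hence $g_n$ is analytic in $W$, and

$$|g_n(\lambda)-\psi(\lambda)|\le C\,ES_n/d,\qquad g_{n-1}'=\vartheta_n(g_{n-1}-g_n).\tag{2.6}$$

On $[0,\infty)$ each $g_n$ is continuous and bounded by $\pi/2$. Every partial sum of $S_n$ has a density that is a linear combination of the functions $e^{-\vartheta_j\lambda}$. These are orthogonal to $\psi$, by (1.2) and (2.2). Bounded convergence gives $g_n(0)=0$ for every $n$.

*Step 2. A domain on which the $g_n$ are controlled.* For $\omega\in\Pi$ put

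$$z=z(\omega)=\omega+4R_0+(\omega+4R_0)^{3/4},\qquad\Lambda(\omega)=L(1/z).$$

Since $z'$ is close to 1, $\Lambda$ is univalent. On $D=\{\omega\in\Pi:|\omega|<R_1/8\}$ we have $4R_0\le|z|\le R_1/2$ and $\operatorname{Re}z\ge c|z|^{3/4}$. Lemma 2.3 and the hypothesis on $h$ give

$$|L(t)-L^*(t)|\le\exp(-c|z|^{1/4}),\qquad t=1/z,\quad\omega\in D.\tag{2.7}$$

Consider the disc of radius $\frac12\operatorname{Re}t$ about $t$. By Lemma 2.1(b) and Koebe's theorem, its images under $L$ and $L^*$ contain discs of radius $c|z|^{-5/2}$ about $L(t)$ and $L^*(t)$. By (2.7), both images contain the disc of radius $2|z|^{-3}$ about $\Lambda(\omega)$. That disc thus lies in $W$, and $|\psi|\le C$ on it. By (2.6),

$$|g_n(\lambda)|\le|z|^4\qquad\text{if }|\lambda-\Lambda(\omega)|\le|z|^{-3}.\tag{2.8}$$

Define

$$N(\omega)=-\ln\sup_{n\ge0}\big\{e^{-n}|z|^{-5}|g_n(\Lambda(\omega))|\big\},\qquad\omega\in D.$$

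Then $N\ge\ln R_0$. The supremum is a uniform limit of finite maxima, so $N$ is superharmonic or identically infinite. The next step excludes the latter.

*Step 3. An upper bound for $N$ at one point.* By Lemma 2.3 there is $z_0\in[8R_0,16R_0]$ with $|F(z_0)|\ge e^{-Ch(R_0)}$. We have $z_0=z(\omega_0)$ with $2R_0\le\omega_0\le12R_0$. Put $t_0=1/z_0$, $\lambda_0=L(t_0)$ and $t^*=(L^*)^{-1}(\lambda_0)$. Step 2 gives $|t^*-t_0|<t_0/2$, so

$$|F(z_0)|\le C|L^*(t^*)-L^*(t_0)|\le C|t^*/t_0-1|\le C|\psi(\lambda_0)|.$$

By (2.6), $g_n=\prod_{j\le n}(1-\vartheta_j^{-1}d/d\lambda)\,g_0$ and $g_n\to\psi$. By (2.4), the coefficient of the $k$th derivative in this product has modulus at most $R_0^{-4k}/k!$. Cauchy's estimates therefore give

$$|\psi(\lambda_0)|\le2\max\{|g_0(\lambda)|:|\lambda-\lambda_0|\le z_0^{-3}\}.$$

The image of $|\omega-\omega_0|<R_0$ under $\Lambda$ contains a disc of radius $cR_0^{-2}$ about $\lambda_0$. Hence some $\omega_1$ satisfies

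$$\operatorname{Re}\omega_1\ge R_0,\qquad|\omega_1|\le13R_0,\qquad N(\omega_1)\le C\{h(R_0)+\ln R_0\}.\tag{2.9}$$

*Step 4. From the boundary to the interior.* From now on $R$ ranges over the powers of 2 from $R_0$ to $R_2=R_1/128$. Let

$$N_0(v)=\liminf_{x\downarrow0}N(x+iv),\qquad a(y)=\int_y^{R_1/32}N_0(v)\,v^{-2}\,dv.$$

On the diameter of the right unit half-disc, the Poisson kernel is $\pi^{-1}(|\omega-iv|^{-2}-|1+iv\omega|^{-2})\operatorname{Re}\omega$. For $|\omega|,|v|\le\frac14$ it is at least half the kernel of $\Pi$. Apply the minimum principle on half-discs approaching $D$ from inside, and use Fatou's lemma. We obtain

$$N(\omega)\ge c_2\,a(R)\operatorname{Re}\omega,\qquad|\omega|\le\min(13R,R_1/32).\tag{2.10}$$

With (2.9) and Lemma 2.3, this gives

$$a(R_0)\le C\{h(R_0)+\ln R_0\}/R_0\le C.\tag{2.11}$$

*Step 5. From the interior to the boundary.* The function $w(\omega)=L'(1/z(\omega))$ has positive real part on $\Pi$. So $|w|^{1/2}$ is comparable to the positive harmonic function $\operatorname{Re}w^{1/2}$. By the weak-type maximal inequality for Poisson integrals, there is a set $E_R\subset[R,2R]$ of measure at least $R/2$ such that

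$$|w(x+iv)|\le C|w(R)|,\qquad v\in E_R,\quad0<x\le R.$$

By Harnack's inequality the same bound holds on the segment $[R,R+2iR]$. Lemma 2.1(d) and (2.7) give $|w(R)|\le CRG(1/R)$. On all these segments, therefore,

$$|\Lambda'|\le CG(1/R)/R\le CR^{-1-\beta}.$$

We now use Bang's argument. Along a path in $W$, let $A\ge\sup_n|g_n|$ be positive, continuous and piecewise smooth. For an integer $m\ge1$ put

$$B=\max\{e^{-m},\ \max_{n<m}e^{-n}|g_n|/A\}.$$

By (2.6), $e^{-n}|g_n'|/A\le(1+e)\vartheta_mB$ for $n<m$. Hence

$$|d\ln B|\le4\vartheta_m|d\lambda|+|d\ln A|.$$

At $\lambda=\Lambda(\omega)$ take $A=|z|^5$, so that $-\ln B=\min(N,m)$. Let $v\in E_R$ and $0<x\le R$. Integration along the horizontal segment gives

$$N_0(v)\ge\min\{N(x+iv),m\}-C\vartheta_mxR^{-1-\beta}-C.\tag{2.12}$$

We may also continue the path to $R+iv$ and then to $R$. From there we move in the $\lambda$-plane, from $\Lambda(R)$ to $\operatorname{Re}\Lambda(R)$ and along the real axis to 0. On these last two pieces we keep $A$ constant, as (2.7), (2.8) and Step 1 permit. The whole path has $\lambda$-length at most $CG(1/R)$, and $B=e^{-m}$ at its end. Thus

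$$N_0(v)\ge m-C\vartheta_mG(1/R)-C.\tag{2.13}$$

Set $X(R)=c_3a(R)R^{1+\beta}$, where $c_3$ is a small constant, and suppose $\vartheta_m\le X(R)$. If $m\le c_2a(R)R$, use (2.10) and (2.12) with $x=m/(c_2a(R))$. Otherwise use (2.13). In both cases $N_0(v)\ge m/2-C$. Since also $N_0\ge\ln R_0$, and $R_0$ is large,

$$N_0\ge m/4\ \text{ on }E_R\qquad\text{whenever }\vartheta_m\le X(R).\tag{2.14}$$

*Step 6. Summation.* Let $\nu(x)$ be the number of $\vartheta_n\le x$. By (2.14), $\nu(X(R))\le CR\{a(R)-a(2R)\}$. Since $(1+\beta)p=1$,

$$\sum_R\frac{\nu(X(R))}{X(R)^p}\le C\sum_R\frac{a(R)-a(2R)}{a(R)^p}\le Ca(R_0)^{1-p}.$$

We have $X(R_0)\le CR_0^3<\vartheta_1$ and $X(2R)\le8X(R)$. So every $\vartheta_n\le X(R_2)$ satisfies $\vartheta_n\le X(R)\le8\vartheta_n$ for some $R$. These masses contribute at most $Ca(R_0)^{1-p}$ to $\sum\vartheta_n^{-p}$.

For the others, apply (2.13) with $R=R_2$ and $m=n_1$. Since $G(1/R_2)\le128^2G(1/R_1)$, condition (2.5) with $c_1$ small gives $N_0\ge n_1/4$ on $E_{R_2}$. Thus $n_1\le Ca(R_2)R_2$. The remaining terms with $n\le n_1$ therefore contribute at most $n_1X(R_2)^{-p}\le Ca(R_2)^{1-p}$. Now (2.11) completes the proof. □

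**THEOREM 2.6.** *Let $0<\beta\le2$ and $H\in\mathcal C_\beta$. If* (1.2) *holds and $\sum\theta_n^{-1/(1+\beta)}=\infty$, then $H$ is symmetric about 0.*

PROOF. Suppose $H$ is not symmetric. We show that $\sum\theta_n^{-p}<\infty$. Call $R=2^j$, $j\ge1$, *exceptional* if $h(R)\le R^{1/2}$.

Suppose first that finitely many $R$ are exceptional, and fix a large $R_0$ beyond them. Every $n_1$ satisfies (2.5) once $R_1$ is large enough. Lemma 2.5 then bounds the partial sums uniformly.

Otherwise let $R_0<R_1$ be large consecutive exceptional values, and consider the masses in $[R_0^K,R_1^K)$, numbered as in Lemma 2.5. Let $n_1$ be the last of their indices that satisfies (2.5), or 0 if none does. By Lemma 2.5, the first $n_1$ of these masses contribute at most $CR_0^{-(1-p)/2}$.

Each later one satisfies $n<\vartheta_nG(1/R_1)/c_1$. So a dyadic block $[\theta,2\theta)$ contains $m'\le2\theta G(1/R_1)/c_1$ of them. Apply Lemma 2.4 with $R=R_1$ and $m=c_1m'/2$ to each of the $O(\ln R_1)$ blocks. Altogether,

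$$\sum_{R_0^K\le\theta_n<R_1^K}\theta_n^{-p}\le C\big\{R_0^{-(1-p)/2}+R_0^{-Kp/2}+(\ln R_1)^3R_1^{-(1-p)/2}\big\}.$$

The exceptional values are distinct powers of 2, so these bounds have a finite sum. □

## 3. Asymmetric distributions with prescribed medians.

Assume now that $\sum\theta_n^{-p}<\infty$. We first construct a suitable function $\psi$ for (2.2), and then a distribution $H$ that produces it. Let $U=\{\lambda\ne0:|\arg\lambda|<\beta\pi/2\}$. For $0<q<p$ and $b>0$ define

$$J(s)=e^{-s^q}\prod_{n\ge1}\frac{(\theta_n+b)^p-s^p}{(\theta_n+b)^p+s^p}.$$

For $\theta>0$, $J(\theta+b)$ vanishes exactly at the $\theta_n$.

**LEMMA 3.1.** *There is a function $g$, analytic in $U$ and real on $(0,\infty)$, such that*

$$\int_0^\infty e^{-\theta\lambda}g(\lambda)\,d\lambda=J(\theta+b),\qquad|g(\lambda)|\le C\exp\{-c|\lambda|^{-q/(1-q)}-b\operatorname{Re}\lambda\}.$$

PROOF. The product is a Blaschke product in $s^p$. So $J$ is analytic, with $|J(s)|\le e^{-c|s|^q}$, in the sector $|\arg s|<(1+\beta)\pi/2$ of the surface of the logarithm. For $\lambda\in U$ with argument $\varphi$, put

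$$g_0(\lambda)=\frac1{2\pi i}\int e^{s\lambda}J(s)\,ds,\qquad s=e^{-i\varphi}(x+iy),\quad-\infty<y<\infty.$$

The value does not depend on $x>0$. For small $\eta>0$, the contour can be moved to the rays $\arg s=-\varphi\pm(\pi/2+\eta)$. These rays serve for all nearby $\lambda$, so $g_0$ is analytic.

The original contour gives $|g_0(\lambda)|\le C\exp(x|\lambda|-cx^q)$; choose $x=(c/(2|\lambda|))^{1/(1-q)}$. For $\varphi=0$ the integral is the Laplace inversion formula, so $g_0$ is real there and has transform $J$. Take $g(\lambda)=e^{-b\lambda}g_0(\lambda)$. □

Fix $\gamma\in(0,1)$. We shall perturb the symmetric density

$$f(\xi)=\frac{\sin(\beta\pi/2)}{\pi}\,\frac{|\xi|^{\beta-1}}{1+2|\xi|^\beta\cos(\beta\pi/2)+|\xi|^{2\beta}}\quad(\beta<2),\qquad f(\xi)=c_\gamma e^{-|\xi|^\gamma}\quad(\beta=2).$$

Let $L_0$ be the function $L$ of this density. For $\beta<2$ we have $L_0(t)=\beta^{-1}\ln(1+t^\beta)$, as follows from (2.1) by Stieltjes inversion of $1/(t+t^{1-\beta})$.

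**LEMMA 3.2.** *There are $c,k>0$ such that, for every $t\in\Pi$, the number $d=c(1+|t|)^{-k}\exp(-k|t|^{-\gamma})$ has the following properties.*

(a) *$d\le\min\{\operatorname{Re}L_0'(t),\ |t|/10,\ 1/(1+|t|)\}$.*

(b) *$L_0$ continues analytically to the disc $|\tau-t|\le3d$ and maps it into $U$.*

(c) *On that disc, $|L_0'|+|L_0''|\le1/d$, $\ |L_0|\le C|t|^\beta$, and $\operatorname{Re}L_0\ge\ln(1+|t|)-C$.*

PROOF. The function $L_0$ extends to a sector $|\arg t|\le\pi/2+\eta$, where it is $O(|t|^\beta)$. For $\beta<2$ this is explicit. For $\beta=2$ it follows from

$$L_0(t)=\frac{c_\gamma}t\int_0^\infty\ln(1+u^2)\,e^{-(u/t)^\gamma}du.$$

Cauchy's estimates bound $L_0'$ and $L_0''$ by $C|t|^{\beta-1}$ and $C|t|^{\beta-2}$ within distance $c|t|$ of $t\in\Pi$. The lower bound on $\operatorname{Re}L_0$ holds in $\Pi$: by inspection for $\beta<2$, and because $f$ is bounded for $\beta=2$.

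It remains to bound $\operatorname{Re}L_0'(t)$, and the distance from $L_0(t)$ to the complement of $U$, from below by functions of the same form as $d$. All the assertions then follow on decreasing $c$ and increasing $k$.

By (2.1), $\pi^{-1}\operatorname{Re}L_0'$ is the Poisson integral of $u^{-2}f(1/u)$. The set $|t|/2\le|u|\le2|t|$ has harmonic measure at least $c$ at $t$. This gives the first bound.

For $\beta=2$, the distance from $L_0(t)$ to $(-\infty,0]$ is at least

$$|t|\operatorname{Re}\frac{L_0(t)}t=|t|\int_0^1\operatorname{Re}L_0'(st)\,ds,$$

so the second bound follows from the first. For $\beta<2$, put $w=t^\beta$ and $\varphi_0=\beta\pi/2$, and assume by symmetry that $\operatorname{Im}w\ge0$. Then $\operatorname{Im}\ln(1+w)\ge0$, and

$$\operatorname{Im}\{e^{-i\varphi_0}\ln(1+w)\}\le-\sin\varphi_0\int_0^1\frac{s|w|^2}{|1+sw|^2}\,ds\le-c\min(|w|^2,1).$$

This gives the second bound. □

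**THEOREM 3.3.** *Let $0<\beta\le2$ and $\sum\theta_n^{-1/(1+\beta)}<\infty$. There are $q$ and $b$ such that, for every sufficiently small $\varepsilon>0$, some distribution $H$ with density between $(1-C\varepsilon)f$ and $(1+C\varepsilon)f$ satisfies*

$$\Pr\{M_\theta\le0\}=\frac12-\frac{\varepsilon\theta}\pi J(\theta+b),\qquad\theta>0.\tag{3.1}$$

*This $H$ belongs to $\mathcal C_\beta$ and is not symmetric about 0, and $\Pr\{M_\theta\le0\}=\frac12$ if and only if $\theta$ is one of the $\theta_n$.*

PROOF. Since $\beta p/(1-p)=1$, we can choose $q<p$ with $\beta q/(1-q)>\gamma$. Take $b=6k$ and $\chi=g\circ L_0$. By Lemmas 3.1 and 3.2, $|\chi|\le Cd^6$ on $|\tau-t|\le3d$. Hence $|\chi'|\le Cd^5$ on $|\tau-t|\le d$.

For small $\varepsilon$ and every $t\in\Pi$, Rouché's theorem shows that

$$\tau=t\,e^{-i\varepsilon\chi(\tau)}\tag{3.2}$$

has exactly one solution $\tau(t)$ in $|\tau-t|<d$. This solution is analytic in $t$, with $|\tau-t|\le C\varepsilon d^5$ and $|\tau'-1|\le C\varepsilon d^4$. Put $L=L_0\circ\tau$. Then

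$$|L'(t)-L_0'(t)|\le C\varepsilon d^3\le C\varepsilon\operatorname{Re}L_0'(t).\tag{3.3}$$

Thus $\operatorname{Re}L'>0$ in $\Pi$, and $tL'(t)\to1$ as $t\to+\infty$. By the Nevanlinna representation, $L'(t)=\int(t+iu)^{-1}d\sigma(u)$ for a probability measure $\sigma$. By (3.3) and Stieltjes inversion, $\sigma$ has a density between $(1-C\varepsilon)u^{-2}f(1/u)$ and $(1+C\varepsilon)u^{-2}f(1/u)$.

Let $H$ be the image of $\sigma$ under $u\mapsto1/u$. It satisfies the stated density bounds, so $H\in\mathcal C_\beta$. Since $L(0+)=0$, formula (2.1) shows that $L$ is the function attached to $H$ in (1.1).

Given $\lambda>0$, choose $\tau>0$ with $L_0(\tau)=\lambda$, and set $t=\tau e^{i\varepsilon g(\lambda)}$. Then $t\in\Pi$, $|t-\tau|<d$, and (3.2) holds. Hence $L(t)=\lambda$. So $(0,\infty)\subset\Omega$ and $\psi=\varepsilon g$, and Lemmas 2.2 and 3.1 give (3.1). A symmetric $H$ would make the left side of (3.1) identically $\frac12$. □

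**COROLLARY 3.4.** *Let $\theta_n=n^\kappa$ with $\kappa>0$.*

(i) *Condition* (1.2) *implies symmetry for all $H$ with a finite mean if and only if $\kappa\le2$.*

(ii) *It implies symmetry for all $H$ with a finite variance if and only if $\kappa\le3$. The same is true for the class of $H$ with all moments finite.*

PROOF. A finite mean implies $H\in\mathcal C_1$, so Theorem 2.6 applies when $\kappa\le2$. If $\kappa>2$, apply Theorem 3.3 with $1<\beta<\min(2,\kappa-1)$. Part (ii) is the case $\beta=2$ of the two theorems. □

Our last result shows that the densities of order $\exp(-|\xi|^\gamma)$ in Theorem 3.3 cannot be improved to $\gamma=1$.

**PROPOSITION 3.5.** *If $H$ has all moments and is determined by them, then* (1.2) *implies symmetry for every sequence $\theta_n\uparrow\infty$.*

PROOF. Let $m_j$ be the moments of $H$. Since $M_\theta\to m_1$ in probability, (1.2) gives $m_1=0$. If $H$ is asymmetric, there is a least odd $j\ge3$ with $m_j\ne0$. Then $\operatorname{Im}L(r)\sim\pm m_jr^j/j$ as $r\downarrow0$, and $L'(t)\sim m_2t$ as $t\to0$ in $|\arg t|\le\pi/4$.

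By Koebe's theorem, for small $r$ the point $t=L^{-1}(G(r))$ lies within $r/2$ of $r$. From $L(t)-L(r)=-i\operatorname{Im}L(r)$ we obtain

$$\psi(G(r))\sim-\operatorname{Im}L(r)/(m_2r^2).$$

So $\psi(\lambda)$ is asymptotic to a nonzero multiple of $\lambda^{(j-2)/2}$ as $\lambda\downarrow0$. Its Laplace transform is therefore nonzero for all large $\theta$, which contradicts (1.2) and (2.2). □

Replacing $Z$ by $Z-x$ gives the same results for any center $x$. For example, if $Z$ has finite positive variance, then $H$ is symmetric about its mean exactly when the mean and the median of $\int Z\,dP_\theta$ agree at $\theta=1,8,27,64,\dots$.
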